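# When Does a Correct Box Constraint Hurt? Sharp Thresholds for Penalized Constrained Regression in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Generalized penalized constrained regression (G-PCR) adds a box constraint to penalized least squares. We ask whether a box that contains the target always lowers the risk when the penalization factor is left unchanged. For Gaussian, possibly noisy, features with $n/p\to\zeta$, we determine exactly when the answer is yes and when the loss can be unbounded. For the LASSO, a correct box lowers the risk for every target distribution, noise level and penalization factor if and only if $\zeta\ge1$. It can raise the risk by an unbounded factor if and only if $\zeta$ lies in one of two separate windows, $[1/2,\,0.6533\ldots)$ and $(0.7817\ldots,\,1)$. Inside these windows, the worst factor has the sharp order $\varepsilon^{-2/3}$ when the penalty-to-noise ratio is at least $\varepsilon$. For ridge regression, a correct box can hurt at every $\zeta$, but the factor is unbounded only at $\zeta=1/2$. With the square-root loss and $\zeta>1$, it always helps, for every separable convex penalty minimized at zero.

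**Keywords:** penalized regression; box constraint; prediction risk; risk reversal; phase transition; double descent

**MSC:** 62J05; 62J07; 62F30; 62E20

## 1. Introduction

### 1.1. Notations and Definitions

Throughout, $H$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$. The letters $c,C$ denote positive constants that may change between lines. We use three definitions.

- The **Gaussian tail moments** are $m_j(x)=\mathbb E[(H-x)^j\mathbf 1_{\{H>x\}}]$. They satisfy
$$m_1=\varphi-xm_0,\qquad m_2=m_0-xm_1,\qquad m_1'=-m_0,\qquad m_2'=-2m_1.\tag{1}$$
We put $\kappa=m_2/m_0$. This is $\mathbb EV^2$ for a variable $V>0$ with density proportional to $e^{-xv-v^2/2}$. Hence $\kappa'=-\mathrm{Cov}(V,V^2)<0$, $\kappa(0)=1$ and $\kappa(\infty)=0$.
- The **proximal operator** of a convex function $f$ is $\mathrm{prox}_f(y;b)=\arg\min_x\frac12(x-y)^2+bf(x)$.
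- The **$\ell_1$ recovery threshold** at sparsity $\rho\in[0,1]$ is (see [5])
$$\psi(\rho)=\inf_{x>0}\ \{\rho(1+x^2)+2(1-\rho)m_2(x)\}.\tag{2}$$

### 1.2. Motivation

Regression coefficients are often known to lie in an interval, as with pixel intensities or transmitted symbols. Alrashdi, Alazmi and Alrasheedi [1] computed the limiting risk of penalized least squares under such a constraint. They compared the constrained and unconstrained estimators over a common range of penalization factors, and found the constrained one better in their experiments.

The scalar description in [1] suggests that this should always be so. The constrained scalar rule is the unconstrained rule followed by clipping, and clipping to an interval that contains the target cannot increase the error. However, clipping also removes degrees of freedom, which weakens the effective penalization of all the other coordinates. This paper determines when the second effect can outweigh the first, and when it can do so without bound.

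### 1.3. Summary of Contributions and Related Work

Exact risk formulas are available for the LASSO [2] and, through the convex Gaussian min–max theorem (CGMT), for general penalties [3,4]. Box-constrained versions appear in [1,6,7], where the advantage of the box is illustrated numerically. Other works quantify the benefit of a constraint for minimax-tuned estimators [5], in noiseless recovery [8,9], or without a penalty [10].

Correct information is known to be harmful in some other settings. For correlated fixed designs, a true inequality constraint can increase the mean squared error of some coefficients [11,12]. Al-Ghattas [13] found nested convex sets in the Gaussian sequence model for which the smaller set gives the larger risk. He also showed that this cannot occur there at leading order as the noise vanishes. In double descent [14], removing features can move an estimator toward its interpolation peak, and our examples for $\zeta<1$ use a form of that mechanism.

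To our knowledge, the following results are new.

- A correct box improves the LASSO in every instance exactly when $\zeta\ge1$ (Theorem 1).
- The ratios $\zeta$ at which it can hurt without bound form two explicit windows (Theorem 1), with sharp blow-up exponent $2/3$ (Theorem 2). In contrast to [13], the reversal occurs at leading order in the low-noise limit.
- For ridge regression, no $\zeta$ is safe, and only $\zeta=1/2$ allows an unbounded loss (Theorem 3).

Appendix B records the simpler behavior of the square-root loss.

## 2. Problem Setup

### 2.1. Dataset Model

Following [1], the responses are $\mathbf y=\mathbf X\boldsymbol\theta_0+\boldsymbol\epsilon\in\mathbb R^n$. The features are observed through $\widehat{\mathbf X}=\mathbf X+\mathbf E\in\mathbb R^{n\times p}$.

### 2.2. Main Assumptions

- The arrays $\widehat{\mathbf X},\mathbf E,\boldsymbol\epsilon,\boldsymbol\theta_0$ are independent, and each has i.i.d. entries.
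- The first three have entries $\mathsf N(0,(1-\sigma_e^2)/p)$, $\mathsf N(0,\sigma_e^2/p)$ and $\mathsf N(0,\sigma_\epsilon^2)$, where $0\le\sigma_e<1$ and $\sigma_\epsilon>0$.
- The entries of $\boldsymbol\theta_0$ are distributed as a variable $\Theta\in[-L,U]$, where $L,U\ge0$ and $0<L+U<\infty$. Thus the box is *correct*.
- $n,p\to\infty$ with $n/p\to\zeta\in(0,\infty)$.

### 2.3. The Constrained and Unconstrained Estimators

For a convex $f:\mathbb R\to\mathbb R$ and $\alpha>0$, consider the objective
$$\|\widehat{\mathbf X}\boldsymbol\theta-\mathbf y\|_2^2+\alpha\sum_{j=1}^pf(\theta_j).\tag{3}$$
The G-PCR minimizes it over $[-L,U]^p$, and the unconstrained estimator minimizes it over $\mathbb R^p$. Outside Appendix B, $f(x)=|x|$ (LASSO) or $f(x)=x^2/2$ (ridge). The effective noise and penalty levels are
$$\sigma^2=\frac{\sigma_\epsilon^2+\sigma_e^2\,\mathbb E\Theta^2}{\zeta(1-\sigma_e^2)},\qquad \lambda=\frac{\alpha}{2\zeta(1-\sigma_e^2)}.$$
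An *instance* consists of a box, a distribution of $\Theta$ on it, and numbers $\sigma,\lambda>0$.

## 3. Sharp Asymptotics

### 3.1. Measures of Performance

- **Risk.** We write $R$ and $\bar R$ for the limits in probability of $\frac1p\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_0\|_2^2$ without and with the box. A bar always refers to the constrained problem.
- **Risk inflation.** We define $K(\zeta)=\sup\bar R/R$, the supremum being over all instances. Restricting it to instances with $\lambda\ge\varepsilon\sigma$ defines $K(\zeta,\varepsilon)$.

### 3.2. High-Dimensional Performance Evaluation

Let $H$ be independent of $\Theta$. For $\tau,\beta>0$, put
$$\mu=\frac\Theta\tau,\qquad h_+=\frac{U-\Theta}\tau,\qquad h_-=\frac{L+\Theta}\tau,\qquad Z=\frac{\mathrm{prox}_f(\Theta+\tau H;\tau\beta)-\Theta}{\tau}.$$
Let $\bar Z$ be $Z$ clipped to $[-h_-,h_+]$. Define the following functions of $(\tau,\beta)$:
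$$r=\mathbb EZ^2,\quad d=\mathbb E[HZ],\quad \bar r=\mathbb E\bar Z^2,\quad \bar d=\mathbb E[H\bar Z],\quad G=r-\bar r,\quad \Delta=d-\bar d.$$
By Stein's identity, $d$ is the mean slope of the scalar rule. Thus $G>0$ is the error saved by clipping, and $\Delta>0$ is the loss in degrees of freedom.

**Proposition 1 (Limiting Risk).** *The system*
$$\tau^2(\zeta-r)=\zeta\sigma^2,\qquad \tau\beta(\zeta-d)=\zeta\lambda\tag{4}$$
*has a solution, and every solution gives $R=\tau^2r=\zeta(\tau^2-\sigma^2)$. The same holds for $\bar R$, with $\bar r,\bar d$ in place of $r,d$.*

This is the known formula of [1,2,4] in fixed-point form. Appendix A.1 gives a short proof under our assumptions, together with a comparison principle that we need.

Let $x_1=\Phi^{-1}(3/4)$, and let $x_2\approx0.506$ be the positive root of $x\Phi(x)=\varphi(x)$. Define
$$\zeta_1=\frac{4\varphi(x_1)}{4\varphi(x_1)+x_1}\approx0.6533,\qquad \zeta_2=\frac{2\Phi(x_2)}{4\Phi(x_2)-1}\approx0.7818,$$
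and $\mathcal W=[1/2,\zeta_1)\cup(\zeta_2,1)$.

**Theorem 1 (Phase Diagram).** *For the LASSO, the following hold.*

1. *If $\zeta\ge1$, then $\bar R<R$ in every instance.*
2. *If $\zeta\in\mathcal W$, then $K(\zeta)=\infty$.*
3. *If $\zeta\in(0,1/2)\cup[\zeta_1,\zeta_2]$, then $1<K(\zeta)<\infty$.*

**Theorem 2 (Rate of Blow-Up).** *For the LASSO with $\zeta<1$, we have $K(\zeta,\varepsilon)\le C_\zeta\,\varepsilon^{-2/3}$ for all $\varepsilon\in(0,1]$. If $\zeta\in\mathcal W$, then also $K(\zeta,\varepsilon)\ge c_\zeta\,\varepsilon^{-2/3}$.*

**Proof.** Part 1 of Theorem 1 is proved in Appendix A.3. The other upper bounds are proved in Appendix A.4, and the lower bounds in Section 4.2. □

**Remark 1 (Shape of the Box).** The two windows have different sources. The proofs show that, among boxes $[0,U]$, the inflation is unbounded exactly on $[1/2,\zeta_1)$. Among boxes $[-U,U]$, it is unbounded exactly on $(\zeta_2,1)$.

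**Remark 2 (Retuning).** The comparison is made at a common $\alpha$. In every LASSO instance, some possibly different factor makes the constrained estimator strictly better (Appendix B). So $\zeta\ge1$ is exactly the range in which a box can always be added without retuning.

## 4. Sparse Linear Regression

### 4.1. The Two Windows

Suppose that a fraction $w$ of the target's entries lie on the walls of the box. The box alone then has recovery threshold $\zeta=1-w/2$ [8], and a weakly penalized G-PCR is very sensitive to noise there. For the LASSO to be stable at the same ratio, we need $\zeta>\psi(\rho)$. When zero is a wall, $w\ge1-\rho$, and otherwise $w\le\rho$. This suggests the two conditions below.

**Lemma 1.** *Let $\zeta\in[1/2,1)$. Then $\zeta>\psi(2\zeta-1)$ if and only if $\zeta<\zeta_1$, and $\zeta>\psi(2-2\zeta)$ if and only if $\zeta>\zeta_2$.*

**Proof.** The case $\zeta=1/2$ follows from $\psi(0)=0$ and $\psi(1)=1$. For $0<\rho<1$, the function in (2) is strictly convex. Its minimizer $x$ satisfies
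$$\rho=\frac{2m_1(x)}{x+2m_1(x)},\qquad \psi(\rho)=\rho+2(1-\rho)m_0(x)=\frac{2\varphi(x)}{x+2m_1(x)},\tag{5}$$
and $\rho$ decreases strictly in $x$. By (1) and (5), the inequality $\psi(\rho)<(1+\rho)/2$ is equivalent to $m_0(x)<1/4$, that is, to $x>x_1$. Likewise, $\psi(\rho)<1-\rho/2$ is equivalent to $x\Phi(x)>\varphi(x)$, that is, to $x>x_2$. The last expression in (5) equals $\zeta_i$ at $x_i$. □

### 4.2. Example: Sparse Discrete Target Vectors

Consider three models with $\mathbb P(\Theta\ne0)=\rho\in(0,1)$. Models (a) and (c) are used in the experiments of [1].

| Model | Values of $\Theta$ | Box | Wall mass $w$ | $1-w/2$ |
|---|---|---|---|---|
| (a) | $0,1$ | $[0,1]$ | $1$ | $1/2$ |
| (b) | $0,1$ | $[0,2]$ | $1-\rho$ | $(1+\rho)/2$ |
| (c) | $0,\pm1$ | $[-1,1]$ | $\rho$ | $1-\rho/2$ |

**Lemma 2.** *Let $\psi(\rho)<\zeta<1$ and $w<2(1-\rho)$. For every small $\varepsilon>0$, there are instances with $\sigma\to0$ and $\lambda/\sigma\to\varepsilon$ along which $\bar R/R$ has a limit $\Lambda(\varepsilon)$, with the following properties.*

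1. *If $\zeta=1-w/2$, then $\Lambda(\varepsilon)\ge c\,\varepsilon^{-2/3}$.*
2. *In model (c), if $\rho$ is small enough given $\zeta$, then $\lim_{\varepsilon\to0}\Lambda(\varepsilon)>1$.*

**Proof.** Put $\nu=2(1-\rho)$ and $\bar\nu=\nu-w>0$. As $\tau\to0$, uniformly for bounded $\beta$,
$$d\to D(\beta)=\rho+\nu m_0(\beta),\qquad r\to M(\beta)=\rho(1+\beta^2)+\nu m_2(\beta).$$
By (A6) below, the limits $\bar D,\bar M$ of $\bar d,\bar r$ are obtained by replacing $\nu$ with $\bar\nu$.

Let $D(\beta_0)=\zeta$. By (5), $\beta_0$ lies strictly between $0$ and the minimizer of $M$. Since $M-D=\beta M'/2$, we get $M(\beta_0)<\zeta$. For small $\varepsilon$, we can therefore choose $\beta>\beta_0$, with $\beta\to\beta_0$ as $\varepsilon\to0$, such that
$$\beta(\zeta-D(\beta))=\varepsilon\sqrt{\zeta(\zeta-M(\beta))}.$$
Fix this $\beta$, let $\tau\to0$, and define $\sigma,\lambda$ by (4). Then $\sigma\asymp\tau$ and $\lambda/\sigma\to\varepsilon$.

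Let $(\bar\tau,\bar\beta)$ solve the constrained system. The upper bound in Theorem 2 gives $\bar\tau=O(\tau)$. Also, $\bar\beta$ is bounded, since otherwise the nonzero atoms would make $\bar r$ exceed $\zeta$. Pass to a subsequence and write $\bar\beta$ for its limit. Then $\bar M(\bar\beta)<\zeta$, and
$$\bar\beta(\zeta-\bar D(\bar\beta))=\varepsilon\sqrt{\zeta(\zeta-\bar M(\bar\beta))},\qquad
\Lambda(\varepsilon)=\frac{\bar M(\bar\beta)}{M(\beta)}\cdot\frac{\zeta-M(\beta)}{\zeta-\bar M(\bar\beta)}.\tag{6}$$

For part 1, we have $\bar D(0)=\bar M(0)=\zeta$. Thus $\bar\beta\to0$ as $\varepsilon\to0$, and $\zeta-\bar D(\bar\beta)\ge c\bar\beta$. The gap $\bar g=\zeta-\bar M(\bar\beta)$ is at most $C\bar\beta$. Hence (6) gives $\bar g^2\le C\varepsilon\sqrt{\bar g}$, so $\bar g\le C\varepsilon^{2/3}$, as required.

For part 2, take $\rho<2(1-\zeta)$. Then $\bar D(\beta_1)=\zeta$ for some $\beta_1\in(0,\beta_0)$, and (6) forces $\bar\beta\to\beta_1$ as $\varepsilon\to0$. Put $T(x)=\rho(1+x^2)+(\zeta-\rho)\kappa(x)$, so that $M(\beta_0)=T(\beta_0)$ and $\bar M(\beta_1)=T(\beta_1)$. As $\rho\to0$, both points tend to $m_0^{-1}(\zeta/2)$. Near this value, $T'<0$ for small $\rho$. Thus $\bar M(\beta_1)>M(\beta_0)$, and (6) gives the claim. □

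Part 2 shows that $K(\zeta)>1$ for every $\zeta<1$. By Lemma 1, part 1 applies throughout $\mathcal W$: use (a) with small $\rho$ at $\zeta=1/2$, (b) on $(1/2,\zeta_1)$, and (c) on $(\zeta_2,1)$. In the last case $\rho<1/2$, so $\bar\nu>0$. Using $2\varepsilon$ in place of $\varepsilon$ gives the lower bound of Theorem 2, and hence part 2 of Theorem 1.

## 5. G-PCR with $\ell_2^2$-Norm Penalization

For the LASSO, the error saved at a wall is at least $\kappa(\beta)$ times the degrees of freedom lost. Ridge regression has no such bound. Its bias grows with the size of the coefficient, so a distant wall is crossed only by small amounts. This changes the phase diagram.

**Theorem 3 (Ridge Regression).** *For ridge regression, the following hold.*

1. *For every $\zeta,\sigma,\lambda>0$, there is a symmetric distribution on some set $\{0,\pm U\}$ for which the box $[-U,U]$ gives $\bar R>R$.*
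2. *$K(\zeta)=\infty$ if and only if $\zeta=1/2$.*

**Proof.** See Appendix A.5. □

## 6. Conclusions

We determined the sampling ratios at which a correct box can increase the risk of the LASSO or of ridge regression, and those at which the increase is unbounded. The improvement observed numerically in earlier work is a theorem for the LASSO with $n\ge p$. It fails in some instances for the over-parameterized LASSO, and for ridge regression at every ratio. We have not computed the values of $K(\zeta)$ where $1<K(\zeta)<\infty$.

## Appendix A. Proof of the Main Results

### Appendix A.1. Main Analysis Framework: Proof of Proposition 1

We use the CGMT in the following form [3,4]. Let $\mathbf G,\mathbf g,\mathbf h$ have independent standard normal entries, and let $\Xi$ be continuous. Over compact sets, define
$$\mathsf P=\min_{\mathbf v}\max_{\mathbf u}\ \mathbf u^\top\mathbf G\mathbf v+\Xi(\mathbf v,\mathbf u),\qquad
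\mathsf A=\min_{\mathbf v}\max_{\mathbf u}\ \|\mathbf v\|\mathbf g^\top\mathbf u+\|\mathbf u\|\mathbf h^\top\mathbf v+\Xi(\mathbf v,\mathbf u).$$
Then $\mathbb P(\mathsf P<x)\le2\mathbb P(\mathsf A\le x)$. If the sets are convex and $\Xi$ is convex–concave, then also $\mathbb P(\mathsf P>x)\le2\mathbb P(\mathsf A\ge x)$.

**Every solution gives the risk.** The argument is the same with and without the box. Let $(\tau,\beta)$ solve (4), and put $s_*^2=\tau^2-\sigma^2$ and $\mathbf w=\boldsymbol\theta-\boldsymbol\theta_0$. Given $\boldsymbol\theta_0$, the vector $\boldsymbol\epsilon-\mathbf E\boldsymbol\theta_0$ is isotropic Gaussian and independent of $\widehat{\mathbf X}$. So (3) is proportional to
$$a_n\,\mathfrak L\big(\|\mathbf G\mathbf v\|/\sqrt n\big)+\frac\lambda n\sum_jf(\theta_{0,j}+w_j),\qquad \mathbf v=(-\mathbf w/\sqrt n,\ \sigma_n),$$
where $\mathfrak L(x)=x^2/2$, $a_n\to1$ and $\sigma_n\to\sigma$ in probability.

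Restrict to feasible $\mathbf w$ with $s:=\|\mathbf w\|/\sqrt n\le s_*+1$. Write the loss through its convex conjugate. With probability tending to one, the dual variable may be confined to a large fixed ball. Maximizing over it gives the auxiliary objective, up to a uniform $o_P(1)$ error:
$$A(\mathbf w)=\mathfrak L\Big(\big(\sqrt{\sigma^2+s^2}-\mathbf h^\top\mathbf w/n\big)_+\Big)+\frac\lambda n\sum_jf(\theta_{0,j}+w_j).$$

Let $w_j^*$ be $\tau Z$, or $\tau\bar Z$, evaluated at $(\Theta,H)=(\theta_{0,j},h_j)$. By the law of large numbers, $\|\mathbf w^*\|/\sqrt n\to s_*$ and $A(\mathbf w^*)$ converges. The argument of $\mathfrak L$ tends to $x_*=\tau(1-d/\zeta)$.

By (4), $q=\lambda/\beta$ is a subgradient of $\mathfrak L(x_+)$ at $x_*$. Also, $(h_j-w_j^*/\tau)/\beta$ is a subgradient of $f$, restricted to the feasible set, at $\theta_{0,j}+w_j^*$. Adding the subgradient inequalities and using Cauchy–Schwarz gives
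$$A(\mathbf w)-A(\mathbf w^*)\ge q\Big[\sqrt{\sigma^2+s^2}-\tau-\frac{s_*}\tau(s-s_*)\Big]-o_P(1).\tag{A1}$$
The bracket is positive for $s\ne s_*$.

Apply the second CGMT inequality to the restricted set, and the first to its subset $|s-s_*|\ge\delta$. This shows that all restricted minimizers have $s\to s_*$ in probability. By convexity, so do all minimizers. The risk is therefore $\zeta s_*^2$.

**Existence and comparison.** Define
$$F=r-\zeta+\frac{\zeta\sigma^2}{\tau^2},\qquad \Psi=r-2d+\zeta+\frac{\zeta\sigma^2}{\tau^2}-\frac{2\zeta\lambda}{\tau\beta},\tag{A2}$$
and define $\bar F,\bar\Psi$ in the same way. System (4) is equivalent to $F=\Psi=0$.

With or without the box, the scalar estimate moves monotonically toward zero as $\beta$ grows. Hence $r-2d+1=\mathbb E(H-Z)^2$ is nondecreasing in $\beta$. So $\Psi$ increases strictly from $-\infty$ to a positive limit, and has a unique root $\beta(\tau)$, continuous in $\tau$. The same holds for $\bar\Psi$.

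Along these roots, $F$ and $\bar F$ are positive for $\tau\le\sigma$. They are negative for large $\tau$. With the box, this follows from $\bar r\le(L+U)^2/\tau^2$. Without it, we have $r-d\le\mathbb E\mu^2$ by (A4)–(A5) or (A15). If $F\ge0$ along a sequence $\tau\to\infty$, then $F+\Psi\ge0$ forces $\beta\ge c\tau$. This gives $r\to0$ and $F\to-\zeta$, a contradiction.

Solutions thus exist by the intermediate value theorem. Their $\tau$ is unique, since it determines the risk. We also obtain a comparison principle. If $\tau$ is the unconstrained solution and $\bar\Psi(\tau,\beta_1)=0$, then
$$\bar R-R\ \text{ has the sign of }\ \bar F(\tau,\beta_1).\tag{A3}$$

### Appendix A.2. Scalar Estimates for the LASSO

Write $r_\mu,d_\mu$ for the soft-thresholding quantities at a deterministic $\mu$. Both are even in $\mu$, and
$$d_\mu=\mathbb P(|\mu+H|>\beta),\qquad r_0=2m_2(\beta),\qquad r_\infty=1+\beta^2.$$
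For $\mu\ge0$, differentiation gives
$$\partial_\mu r_\mu=2\mu\,\mathbb P(|\mu+H|\le\beta),\qquad 0\le\partial_\mu d_\mu=-\mathbb E[H;|\mu+H|\le\beta]\le\tfrac12\partial_\mu r_\mu.\tag{A4}$$
The last step uses $\mathbb E[\mu+H;|\mu+H|\le\beta]\ge0$. Integrating yields the standard bounds (cf. [15])
$$\begin{gathered}2m_2(\beta)\le r_\mu\le2m_2(\beta)+\min(\mu^2,1+\beta^2),\\
r_\mu\ge\tfrac13\min(\mu^2,\beta^2)\quad(\beta\ge1),\qquad r_\mu\ge1+\beta^2-Ce^{-\mu^2/4}\quad(\beta\text{ bounded}).\end{gathered}\tag{A5}$$

Clipping occurs when $\pm H>\beta+h_\pm$. Therefore,
$$\Delta=\mathbb E\sum_\pm m_0(\beta+h_\pm),\qquad G=\mathbb E\sum_\pm\big[m_2(\beta+h_\pm)+2h_\pm m_1(\beta+h_\pm)\big].\tag{A6}$$

**Lemma A1.** $\kappa(\beta)\Delta\le G\le2\Delta$.

**Proof.** With $a=\beta+h$, we have $m_2(a)+2hm_1(a)\le m_2(a)+2am_1(a)\le2m_0(a)$.

For the lower bound, the function $m_2(a)+2hm_1(a)-\kappa(\beta)m_0(a)$ vanishes at $h=0$ and $h=\infty$. Its derivative is $\kappa(\beta)\varphi(a)-2hm_0(a)$. The ratio
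$$\frac{hm_0(a)}{\varphi(a)}=\frac ha\int_0^\infty e^{-v-v^2/(2a^2)}\,dv$$
increases from zero. So the function first rises and then falls, and is nonnegative. □

**Lemma A2.** *The quantity $J=d+\beta\,\partial_\beta d-\beta\,\partial_\beta r/\kappa(\beta)$ satisfies $J<1$. The same holds with $\bar r,\bar d$.*

**Proof.** Condition on $\Theta$, and set $h_\pm=\infty$ if there is no box. Define
$$I[\phi]=\Big(\int_{-\mu}^{h_+}+\int_\mu^{h_-}\Big)\phi(x)\varphi(x+\beta)\,dx.$$
Then $d=I[1]$, $\partial_\beta d=-I[x+\beta]$ and $\partial_\beta r=-2I[x]$. With $\chi=2\beta/\kappa(\beta)\ge2\beta$, this gives
$$J=I\big[1-\beta^2+(\chi-\beta)x\big].$$
By (1) and Cauchy–Schwarz, at the point $\beta$ we have
$$\varphi m_2-m_0m_1=\beta(m_0m_2-m_1^2)\ge0.$$
Hence $\chi m_1(\beta)\le2\beta\varphi(\beta)$.

If $\beta>1$, the integrand is at most $\chi x_+$. So $J\le2\chi m_1(\beta)\le4\beta\varphi(\beta)\le4\varphi(1)<1$.

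If $\beta\le1$, the integrand is nonnegative for $x\ge0$, so we may take $h_\pm=\infty$. The result is even in $\mu$. For $\mu\ge0$, its derivative is
$$2\varphi(\beta)e^{-\mu^2/2}\big[(1-\beta^2)\sinh\beta\mu-(\chi-\beta)\mu\cosh\beta\mu\big]\le0.$$
Its maximum is thus at $\mu=0$, and
$$J\le2\big[m_0(\beta)-\beta\varphi(\beta)+\chi m_1(\beta)\big]\le2m_0(\beta)+2\beta\varphi(\beta)<1.\qquad\square$$

### Appendix A.3. The Safe Regime: Proof of Theorem 1, Part 1

Let $\zeta\ge1$, and fix $\tau$ at the unconstrained solution. We impose the box on a fraction $s\in[0,1]$ of the coordinates. That is, put $r^s=r-sG$ and $d^s=d-s\Delta$, and define $F^s,\Psi^s$ by (A2).

Since $\partial_\beta\Psi^s>0$, the root $\beta_s$ of $\Psi^s$ is continuously differentiable. The function $\phi(s)=F^s(\tau,\beta_s)$ satisfies $\phi(0)=0$ and
$$\phi'(s)=-G+\frac{-\partial_\beta r^s}{\partial_\beta\Psi^s}\,(2\Delta-G).\tag{A7}$$

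At a zero of $\phi$, we have $\zeta\lambda/(\tau\beta)=\zeta-d^s$. Lemma A2 holds for $r^s,d^s$ by linearity. Since $\zeta\ge1$, it gives
$$\beta\,\partial_\beta\Psi^s=\beta\,\partial_\beta r^s+2(\zeta-d^s-\beta\,\partial_\beta d^s)>\Big(\frac2\kappa-1\Big)(-\beta\,\partial_\beta r^s).$$
Lemma A1 gives $0\le2\Delta-G\le(2/\kappa-1)G$. Substituting both bounds into (A7) shows that $\phi'<0$ at every zero of $\phi$. Hence $\phi(1)<0$, and (A3) gives $\bar R<R$. □

### Appendix A.4. Sequences with Unbounded Inflation

Let $(\tau,\beta)$ and $(\bar\tau,\bar\beta)$ solve the two systems. From now on, $Z,r,d,\mu$ are evaluated at the first pair, and $\bar Z,\bar r,\bar d,h_\pm,G,\Delta$ at the second. Let $\tilde Z$ be the unclipped error at the second pair. Put
$$t=\tau/\bar\tau,\quad s=\bar\beta/\beta,\quad g=\zeta-r,\quad e=\zeta-d,\quad \bar g=\zeta-\bar r,\quad \bar e=\zeta-\bar d.$$
All of these are positive, and (4) gives
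$$\bar g=t^2g,\qquad \bar\beta\bar e=t\beta e,\qquad \bar R/R=\bar r/(t^2r).\tag{A8}$$

For the LASSO, $u=(H-Z)/\beta$ is a subgradient of $|\cdot|$ at $t\mu+tZ$. Similarly, $\bar u=(H-\tilde Z)/\bar\beta$ is a subgradient at $t\mu+\tilde Z$. It is also one at $t\mu+\bar Z$, because clipping the estimate either keeps its sign or returns zero. Monotonicity of subgradients gives
$$(\bar u-u)(\tilde Z-tZ)\ge0,\qquad(\bar u-u)(\bar Z-tZ)\ge0.\tag{A9}$$
Expanding $\bar d-\bar r=\mathbb E[\bar Z(H-\bar Z)]$ gives
$$\bar g=\bar e+\bar\beta\,\mathbb E[\bar Z\bar u]+W,\qquad W=\mathbb E\sum_\pm h_\pm m_1(\bar\beta+h_\pm)\ge0.\tag{A10}$$

Fix $\zeta<1$ and a sequence of instances with $\bar R/R\to\infty$. We pass to subsequences freely, and constants may depend on the subsequence.

**Lemma A3.** *Along a subsequence, $\beta$ is bounded away from $0$ and $\infty$, $t\to0$, and*
$$\bar e+\bar\beta+W=O(\bar g).\tag{A11}$$

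**Proof.** Eventually $\bar R>R$, so $t<1$. Also $s<1$: otherwise (A4) gives $\bar d\le d$, contradicting $\bar\beta\bar e=t\beta e$. Since $2m_0(\beta)\le d<\zeta<1$, the threshold $\beta$ is bounded below. By (A8), $t^2r=o(\bar r)$.

*Step 1: $\beta$ is bounded.* Suppose that $\beta\to\infty$. By (A5), $\mathbb E\min(\mu^2,\beta^2)\le3r$. Hence $d\to0$, and $t\mu\to0$ in probability.

Suppose first that $\bar\beta$ is bounded. Then (A8) gives $t\to0$ and $\bar r\to\zeta$, and eventually $\bar e\ge ct\beta>\bar g$. Since $|\bar Z|\le|H|+\bar\beta$ and $\bar r\to\zeta$, we have $\mathbb E|\bar Z|\ge c$. Thus
$$\mathbb E[\bar Z\bar u]\ge\mathbb E\big(|t\mu+\bar Z|-|t\mu|\big)\ge\mathbb E|\bar Z|-2\mathbb E\min(|t\mu|,|\bar Z|)\ge c-o(1).$$
This contradicts (A10).

So $\bar\beta\to\infty$. Then $\bar d\to0$ and $\bar\beta\sim t\beta$, and (A5) gives $\bar r\le2m_2(\bar\beta)+6t^2r$. Hence eventually $\bar r\le3m_2(\bar\beta)\to0$. It follows that $t^2\ge1-\bar r/\zeta\to1$, and so $r=o(\bar r)$.

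Next, $s=te/\bar e\ge1-(\bar r+d)/\zeta$ and $d\le\sqrt r$. Therefore $\beta^2(1-s)\le C\beta^2\sqrt{m_2(\bar\beta)}\to0$. Since $m_2(x)\sim2\varphi(x)/x^3$, we get $m_2(\bar\beta)\sim m_2(\beta)\le r/2$. This gives $\bar r=O(r)$, a contradiction.

Thus $\beta$ is bounded and $r\ge c$. By (A8), $t\to0$ and $\bar g\to0$.

*Step 2: $\beta-\bar\beta\ge c$.* Multiply the first inequality in (A9) by $2\bar\beta$ and take expectations. Using $2\mathbb E[Z\tilde Z]\le r+\bar r+G$, we obtain
$$0\le2(1-s)(\bar d+\Delta-td)-(2-s-t)(\bar r+G)+(s+t-2st)r.$$
Substituting (A8), the terms in $\zeta$ cancel, and this becomes
$$2(1-s)\Delta-(2-s-t)G\ \ge\ \frac{2te(1-s)^2}{s}+(s+t)(1-t)^2g\ \ge\ 0.$$
By Lemma A1, $G\ge\kappa(\bar\beta)\Delta\ge\kappa(\beta)\Delta$. Since $\Delta>0$, we conclude that $1-s\ge(1-t)\kappa(\beta)/2\ge c$.

*Step 3: $\mathbb E[\bar Z\bar u]\ge c$.* By (A10), $\bar e\le\bar g+\bar\beta$. So $\bar e^2\le\bar g+t\beta e\to0$, and $\bar d\to\zeta$. The second inequality in (A9), together with $r,\bar r<\zeta$, gives
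$$\mathbb E[\bar Z\bar u]\ge\frac{\bar d-\mathbb E[Z\bar Z]}\beta-2t\ge\frac{\frac12\mathbb E(Z-\bar Z)^2-\bar e}\beta-2t.$$

On an event of probability $\bar d$, we have $\bar Z=H\pm\bar\beta$. The variable $Z$ always equals $H\pm\beta$ or $-\mu$. On this event, if $\delta\le\beta-\bar\beta$, the inequality $|Z-\bar Z|<\delta$ requires $|H+\mu\pm\bar\beta|<\delta$. The latter has probability at most $2\delta$.

Hence $\mathbb E(Z-\bar Z)^2\ge\delta^2(\bar d-2\delta)\ge c$ for a small fixed $\delta$. This proves Step 3, and (A11) follows from (A10). □

#### Appendix A.4.1. The Upper Bound in Theorem 2

If the bound fails, there are numbers $\varepsilon\le1$ and instances with $\lambda\ge\varepsilon\sigma$ such that $\varepsilon^{2/3}\bar R/R\to\infty$. Lemma A3 applies to this sequence, and
$$\zeta\lambda/\bar\tau=\bar\beta\bar e=O(\bar g^2)=O(\sigma^4/\bar\tau^4).$$
So $(\bar\tau/\sigma)^3=O(1/\varepsilon)$. Since $\bar R\le\bar\tau^2$ and $R\ge c\sigma^2$, we get $\bar R/R=O(\varepsilon^{-2/3})$, a contradiction. □

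#### Appendix A.4.2. Finiteness Outside the Windows

We show that a sequence as in Lemma A3 forces $\zeta\in\mathcal W$. Let $\omega(h)=hm_1(h)$. We have $0\le\omega(h)-hm_1(\bar\beta+h)\le\bar\beta$ and $1-\bar\beta\le\bar d+\Delta\le1$. So (A6) and (A11) give
$$\mathbb E\sum_\pm\omega(h_\pm)=O(\bar g),\qquad\mathbb E\sum_\pm m_0(h_\pm)=1-\zeta+O(\bar g).\tag{A12}$$

On $[0,1]$, we have $\omega(h)\ge m_1(1)h$. For $h\ge1$, we have $\omega(h)=(1-\kappa(h))m_0(h)\ge cm_0(h)\ge ce^{-h^2}$. Hence $|m_0(h)-\frac12\mathbf 1_{\{h\le1\}}|\le C\omega(h)$, and
$$\mathbb P(h_+\le1)+\mathbb P(h_-\le1)=2-2\zeta+O(\bar g).\tag{A13}$$

Since $r<\zeta<1$, the last bound in (A5) gives $\mathbb P(|\mu|\le C)\ge c$. On this event, $h_-=L/\bar\tau+O(t)$ and $h_+=U/\bar\tau+O(t)$. By (A12), we may assume that each of $L/\bar\tau$ and $U/\bar\tau$ tends to $0$ or $\infty$. They cannot both tend to $0$, because $\bar r\to\zeta$. By reflection, assume that $U/\bar\tau\to\infty$.

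The two events in (A13) are then eventually disjoint, so $\zeta\ge1/2$. Let $\mathcal A$ be their union. In each case below, we choose an event $\mathcal B$ and a number $\rho$ with
$$\mathbb P(\mathcal B)=\rho+O(\bar g),\qquad \mathbb E[e^{-\mu^2/4};\mathcal B]=O(\bar g).\tag{A14}$$

- *Case $L/\bar\tau\to0$.* Take $\mathcal B=\mathcal A^c$ and $\rho=2\zeta-1$. On $\mathcal B$, eventually $t\mu=h_--L/\bar\tau\ge h_-/2$. Once $t\le1/4$, we have $e^{-\mu^2/4}\le e^{-h_-^2}\le C\omega(h_-)$. Now use (A12).
- *Case $L/\bar\tau\to\infty$.* Take $\mathcal B=\mathcal A$ and $\rho=2-2\zeta$, and put $a=\min(L,U)/\bar\tau$. Restricting (A12) to $\{|\mu|\le C\}$ gives $e^{-(a+1)^2}=O(\bar g)$. On $\mathcal B$, eventually $|\mu|\ge(a-1)/t\ge2(a+1)$.

By (A5) and (A14),
$$\zeta-g=r\ge\rho(1+\beta^2)+2(1-\rho)m_2(\beta)-O(\bar g)\ge\psi(\rho)-O(t^2g).$$
Therefore $\zeta-\psi(\rho)\ge(1-O(t^2))g>0$. This inequality is strict even when $g\to0$, which settles the endpoints $\zeta_1$ and $\zeta_2$. Lemma 1 gives $\zeta\in\mathcal W$. □

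### Appendix A.5. Ridge Analysis: Proof of Theorem 3

Put $b=\tau\beta$ and $k=1/(1+b)$. Then
$$Z=kH-(1-k)\mu,\qquad d=k,\qquad r=k^2+(1-k)^2\mathbb E\mu^2.\tag{A15}$$
At any pair $(\tau,\beta)$, with $a_\pm=h_\pm/k\pm b\mu$,
$$\Delta=k\,\mathbb E\sum_\pm m_0(a_\pm),\qquad G=k^2\,\mathbb E\sum_\pm\big[m_2(a_\pm)+2(h_\pm/k)m_1(a_\pm)\big].\tag{A16}$$

**Part 1.** Let $\mathbb P(|\Theta|=U)=U^{-3}$ and $U\to\infty$, so that $\mathbb E\Theta^2\to0$. By (4) and (A15), the unconstrained solution $(\tau,\beta)$ converges to a positive limit. Keep $\tau$ at its unconstrained value.

An atom on a wall has $h=0$ and $a=bU/\tau$ for that wall. All other terms in (A16) have $a\ge(1+b)U/\tau$ and $h\le2U/\tau$, so they are $o(U^{-3}m_0(bU/\tau))$. Since $\kappa(\infty)=0$, we get $\Delta\to0$ and $G=o(\Delta)$, uniformly for $b$ in compact subsets of $(0,\infty)$.

Now $\bar\Psi=\Psi+2\Delta-G$. Its root $\beta_1$ therefore satisfies $\beta-\beta_1\to0$ and $\beta-\beta_1\ge c\Delta$, with $\Delta$ evaluated at $(\tau,\beta_1)$. Near $\beta$, we have $\partial_\beta r\le-c$. Hence, for large $U$,
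$$\bar F(\tau,\beta_1)=r(\tau,\beta_1)-r(\tau,\beta)-G\ge c\Delta-o(\Delta)>0.$$
The claim follows from (A3).

**Part 2, sufficiency.** Let $\zeta=1/2$, $\Theta=0$, $L=0$, $\sigma=1$ and $\lambda=1/U\to0$. Without the box, $k<1/2$, so $R\le1/2$. With the box, $\bar d\le\bar k/2$, so $\bar b(1-\bar k)\le\lambda$ and $\bar k\to1$. If $\bar\tau$ were bounded along a subsequence, then $\bar r\to\mathbb EH_+^2=1/2$, contradicting (4). Thus $\bar R\to\infty$.

**Part 2, necessity.** Suppose that $\bar R/R\to\infty$, and use the notation of (A8). We have
$$b(\zeta-k)=\bar b(\zeta-\bar d)=\zeta\lambda,\qquad \bar d\le\bar k.$$
If $\zeta\ge1$, these imply $\bar b\le b$. If $\zeta<1$, then $1-k>1-\zeta$. In either case,
$$B^2:=(1-\bar k)^2t^2\mathbb E\mu^2\le Ct^2r=o(\bar r).$$
Since $\bar r\le\bar k^2+B^2$ and $r\ge k^2$, it follows that $\bar r\le(1+o(1))\bar k^2$ and $\bar k/(tk)\to\infty$.

If $k\to0$, then $\bar b\ge\lambda\sim b$. This gives $\bar k=O(k)$, $\bar r\to0$ and $t\to1$, a contradiction. So $k\ge c$, $t\to0$ and $\bar r\to\zeta$. In particular, $\zeta\le1$.

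Suppose that $\zeta=1$. Then $\bar k\ge k$ and $1-\bar d=\lambda/\bar b\ge1-k$. From $r<1$ we also get $B^2\le2t^2(1-k)$, while $g\le2(1-k)$.

Consider (A16) at the constrained solution, on the event $|\bar bt\mu|\le1$. If $h_\pm\le\bar k$, then $a_\pm\le2$. Otherwise $a_\pm\le2h_\pm/\bar k$. In both cases, by (1), the bracket is at least $\kappa(2)m_0(a_\pm)$. The complementary event has probability at most $CB^2$. So $G\ge c\Delta-CB^2$, and eventually
$$\bar g=1-\bar k^2-B^2+G\ge c(1-\bar d)-CB^2\ge cg.$$
This contradicts $\bar g=t^2g$.

Hence $\zeta<1$, and $t^2\mathbb E\mu^2\le Ct^2r\to0$. Clipping gives
$$0\le\mathbb E[\bar Z(\tilde Z-\bar Z)]=\bar k\bar d-\bar r+o(1).$$
Since $\bar d<\zeta$ and $\bar r\to\zeta$, we get $\bar k\to1$, and this expectation tends to zero. Along a subsequence, $\bar Z$ converges in $L^2$ to $H$ clipped to some interval $[-\ell_-,\ell_+]$, where $\omega(\ell_-)+\omega(\ell_+)=0$. So $\ell_\pm\in\{0,\infty\}$, and $\zeta=\lim\bar r\in\{0,1/2,1\}$. Thus $\zeta=1/2$. □

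## Appendix B. A Note on the Square-Root G-PCR

The square-root version in [1] has the objective $\|\widehat{\mathbf X}\boldsymbol\theta-\mathbf y\|_2+\frac\alpha{\sqrt p}\sum_jf(\theta_j)$. Outside the interpolating regime, its normalized threshold is fixed at $\beta=\alpha/\sqrt{1-\sigma_e^2}$, as is known for the square-root LASSO [4,16]. The box then has no way to lower it.

**Proposition A1.** *With the square-root loss, $\bar R<R$ in each of the following cases.*

1. *$\zeta>1$, and $f:\mathbb R\to\mathbb R$ is any convex function minimized at $0$.*
2. *$f=|\cdot|$, and the unconstrained problem is non-interpolating, meaning that $F(\tau,\beta)=0$ and $d(\tau,\beta)<\zeta$ for some $\tau$.*

**Proof.** The derivation of (A1) applies with $\mathfrak L(x)=x$, $\lambda=\beta$ and $q=1$, provided that $x_*\ge0$. So any root of $F(\cdot,\beta)$ with $d\le\zeta$ gives the risk $\zeta(\tau^2-\sigma^2)$, and likewise with the box.

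In case 1, such a root $\tau$ exists, because $|Z|\le|H|+|\mu|$ and $d\le1<\zeta$. In both cases, $\bar F(\tau,\beta)=-G<0$ and $\bar F(\sigma,\beta)>0$. So $\bar F(\cdot,\beta)$ has a root $\bar\tau<\tau$.

It remains to check that $\bar d(\bar\tau,\beta)<\zeta$. This is automatic in case 1. In case 2, Lemma A1 and (A4) give
$$(\bar r-2\bar d)(\bar\tau,\beta)\ge(r-2d)(\bar\tau,\beta)\ge(r-2d)(\tau,\beta).$$
Since $\bar\tau<\tau$, the root equations give $\bar r(\bar\tau,\beta)<r(\tau,\beta)$. Hence $\bar d(\bar\tau,\beta)<d(\tau,\beta)<\zeta$. □

The same argument proves Remark 2. Start from a solution $(\tau,\beta)$ of (4) for the LASSO, and construct $\bar\tau<\tau$ as above. Then $(\bar\tau,\beta)$ solves the constrained squared-loss system with the penalty level $\bar\tau\beta(1-\bar d/\zeta)>0$.
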